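# Freezing in Convex-Regularized Tree Search: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularization replaces the maximum in the backup of Monte-Carlo Tree Search (MCTS) by a smoother function, and so changes the value that the search estimates. For a generic regularizer, the known bounds on this error grow linearly with the horizon and depend only on the range of the regularizer. We determine the true low-temperature error on the synthetic tree, the standard random benchmark for these methods. First, we give two-sided bounds on the error per level for every symmetric continuous convex regularizer. They show that this rate vanishes on a whole interval of temperatures if and only if moving probability $p$ away from a deterministic action earns entropy $O(p^{2/3})$. Second, we find sharp asymptotics on both sides of this threshold. For Tsallis entropy of index $\alpha$, a small temperature $\tau$ and depth $d$, the total error is bounded if $\alpha>2/3$, of order $\log d$ if $\alpha=2/3$, and of order $\tau^{2/(2-3\alpha)}d$ if $\alpha<2/3$. We identify the leading constants in the last two cases. This extends the Derrida–Spohn freezing transition from Shannon entropy to backups that have no partition function.

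## 1. Introduction

Regularized MCTS backs up the Legendre–Fenchel transform of a convex function of the policy. Xiao et al. (2019) introduced it with Shannon entropy (MENTS). Dam et al. (2021) extended it to generic convex regularizers and proposed the sparse Tsallis backup (TENTS), and Dam et al. (2022) studied the whole Tsallis family. These methods estimate a regularized value, so it matters how far that value is from the optimum. Dam et al. bound the distance by the temperature, times the range of the regularizer, times the effective horizon. They then compare regularizers on a synthetic tree with independent random edge rewards.

That bound is attained when all actions are tied at every node. Along a good path of a deep random tree, ties are rare. It is therefore natural to ask: *which regularizers actually accumulate error with depth on the synthetic tree?* For Shannon entropy, statistical physics gives the answer. The regularized value is the free energy of a directed polymer, and below a critical temperature it grows at exactly the speed of the optimum (Derrida and Spohn, 1988). This is called freezing. The argument relies on writing the root value as the logarithm of a sum over leaves, which is not possible for other regularizers.

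In this paper, we answer the question for all symmetric continuous convex regularizers. What decides it is the growth of the entropy near a deterministic policy, and the critical growth is $p^{2/3}$. We then compute the error below, at, and above this threshold. In particular, the error of TENTS at low temperature is bounded uniformly in the depth, while Tsallis entropy of index $1/2$ has linear error at every positive temperature. In place of the partition function, we use an energy built from two independent copies of the tree, and control it with Hardy's inequality.

## 2. Preliminaries

### 2.1 Synthetic tree

The tree has branching factor $k\ge2$ and depth $d$. Its edges carry independent copies of a reward $\xi$, uniform on $[0,1]$, and there is no discounting. The optimal value $M_d$ is the largest sum of rewards along a path from the root to a leaf.

Let $\Lambda(t)=\log(k\,\mathbb E e^{t\xi})$, and let $\theta>0$ be the unique solution of $\theta\Lambda'(\theta)=\Lambda(\theta)$. Define
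$$v=\Lambda'(\theta)\in(\tfrac12,1),\qquad \sigma^2=\Lambda''(\theta),\qquad D=\frac{\sigma^2}{2\theta}.$$
These constants depend only on $k$. By Addario-Berry and Reed (2009),
$$\mathbb E M_d=vd-\frac{3}{2\theta}\log d+O(1).\tag{1}$$

### 2.2 Regularized backup

Write the regularizer as $\Omega=-H$. We call $H$ an *entropy* if it is a continuous, concave, permutation-invariant function on the simplex of policies over $k$ actions, is zero at the vertices, and is not identically zero. Being zero at the vertices only fixes an additive constant. The backup at temperature $\tau$ is
$$F_\tau(x)=\max_{\pi}\{\langle\pi,x\rangle+\tau H(\pi)\},\qquad x\in\mathbb R^k.$$
The regularized root value satisfies $V_0=0$ and
$$V_{d+1}=F_\tau\big(\xi_1+V_d^{(1)},\dots,\xi_k+V_d^{(k)}\big),$$
where the $V_d^{(i)}$ are the independent values of the subtrees. We study the error
$$\mathcal E_d(\tau)=\mathbb E[V_d-M_d].$$
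With $\bar h=\max H$, the worst-case bound is $0\le V_d-M_d\le\tau\bar h d$.

Centered noise in the leaf evaluations does not affect $V_d$. The published experiments also rescale the returns to $[0,1]$. Dividing the rewards by $N$ amounts to using temperature $N\tau$ and dividing the values by $N$, so our temperatures are in units of one edge reward.

## 3. Error of Generic Convex Regularizers

### 3.1 Bonus of the Legendre–Fenchel transform

The entropy enters our results through its *profile* $h$ and its *bonus* $W_\tau$:
$$h(p)=H\Big(1-p,\tfrac p{k-1},\dots,\tfrac p{k-1}\Big),\qquad W_\tau(u)=F_\tau(0,-u,\dots,-u),\quad u\ge0 .$$

**Proposition 1.** *Let $H$ be an entropy.*

- *Bonus: $W_\tau(u)=\max_{p\in[0,1]}\{\tau h(p)-pu\}$. It is nonnegative, nonincreasing and Lipschitz, with $W_\tau(0)=\tau\bar h$ and $W_\tau(u)=\tau W_1(u/\tau)$.*
- *Comparison: if $x_1\ge\dots\ge x_k$, then $W_\tau(x_1-x_k)\le F_\tau(x)-x_1\le W_\tau(x_1-x_2)$.*
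- *Error rate: $\mathcal E_d$ is convex and nondecreasing in $\tau$, with $\mathcal E_d(0)=0$. The limit $b(\tau)=\lim_d\mathcal E_d(\tau)/d$ exists, and $\mathbb EV_d\le(v+b(\tau))d$.*

### 3.2 Freezing

Our first result bounds the error rate from both sides, uniformly over entropies.

**Theorem 1.** *There is $\eta_0\in(0,1)$, depending only on $k$, such that for every entropy and every $\tau$ with $\tau\bar h\le\eta_0$,*
$$\tfrac12\max_{p\in[0,1]}\big\{\tau h(p)-8D^{1/3}p^{2/3}\big\}\ \le\ b(\tau)\ \le\ 2\max_{p\in[0,1]}\big\{\tau h(p)-\tfrac12D^{1/3}p^{2/3}\big\}.$$

Define the critical temperature $\tau_c=\sup\{\tau\ge0:b(\tau)=0\}$, and let $\|h\|=\sup_{0<p\le1}h(p)/p^{2/3}$.

**Corollary 1.** *We have $\tau_c>0$ if and only if $h(p)=O(p^{2/3})$. More precisely, $c/\|h\|\le\tau_c\le C/\|h\|$, where $c,C>0$ depend only on $k$. For all $\tau<\tau_c$, $\mathcal E_d(\tau)\le\frac3{2\theta}\log d+O(1)$.*

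A heuristic explains the exponent. Keeping the alternatives along a path within distance $L$ of the chosen action costs about $D/L^2$ per level. Playing these alternatives with probability $p$ costs a further $pL$. The minimum over $L$ is of order $D^{1/3}p^{2/3}$, and randomizing at every level pays only if $\tau h(p)$ exceeds it.

### 3.3 Sharp error analysis

For $0<\nu<2$, let
$$\mu_\nu=\sup\Big\{\int_0^\infty\big(x^{-\nu}g^2-g'^2\big)\,dx:\ g\in H_0^1(0,\infty),\ \int_0^\infty g^2\,dx=1\Big\}.$$
This constant is finite by Hardy's inequality, and positive by dilating a test function. The positive eigenfunction $xe^{-x/2}$ gives $\mu_1=1/4$.

**Theorem 2.** *Suppose that $h(p)\sim Ap^\alpha$ as $p\to0$, with $A>0$ and $0<\alpha<2/3$. Put $\nu=\alpha/(1-\alpha)$ and $\kappa=(1-\alpha)\alpha^\nu(A\tau)^{1/(1-\alpha)}$. Then, as $\tau\to0$,*
$$b(\tau)\sim\mu_\nu D\,(\kappa/D)^{2/(2-\nu)}.$$
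*In particular, $b(\tau)$ is of order $\tau^{2/(2-3\alpha)}$.*

For entropies that freeze, we determine the error up to an additive constant.

**Theorem 3.** *Suppose that $h(p)=Ap^{2/3}+O(p^{\alpha'})$, with $A\ge0$ and $\alpha'>2/3$. Put $\kappa=\frac4{27}(A\tau)^3$. There is $\tau_0>0$ such that, for $\tau\le\tau_0$ and $d\ge1$,*
$$\mathcal E_d(\tau)=\frac{1-\sqrt{1-4\kappa/D}}{2\theta}\,\log d+O(1).$$
*If $A=0$, then $\sup_d\mathcal E_d(\tau)\le C\tau$ for $\tau\le\tau_0$, with $C$ depending only on $k$ and $H$.*

## 4. Entropy Regularizers

We now specialize to the Tsallis family
$$H_\alpha(\pi)=\frac{\sum_a\pi_a^\alpha-1}{\alpha(1-\alpha)},\qquad\alpha>0.$$
The limit $\alpha=1$ is the Shannon entropy of MENTS, and $\alpha=2$ is the entropy of TENTS. For $\alpha<1$, the profile is $h(p)=\frac{(k-1)^{1-\alpha}}{\alpha(1-\alpha)}p^\alpha+O(p)$. For $\alpha\ge1$, it is $O(p^{3/4})$. Substituting into Theorems 2 and 3 gives Table 1.

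**Table 1.** Error at a small fixed temperature as $d\to\infty$. The term $o_\tau(1)$ tends to zero with $\tau$.

| Index | Freezes | Error $\mathcal E_d(\tau)$ |
|---|---|---|
| $\alpha>2/3$, including MENTS and TENTS | yes | at most $C\tau$ at every depth |
| $\alpha=2/3$ | yes | $\frac1{2\theta}\big(1-\sqrt{1-54(k-1)\tau^3/D}\big)\log d+O(1)$ |
| $\alpha<2/3$ | no | $\Theta(\tau^{2/(2-3\alpha)})\,d+o(d)$ |
| $\alpha=1/2$ | no | $(1+o_\tau(1))\,\frac{4(k-1)^2}{D}\tau^4\,d+o(d)$ |

The two published algorithms can be compared explicitly.

**Corollary 2.** *For every $k$, the critical temperature of TENTS is at least $(4\log2)/\theta$. This is $4\log 2\approx2.77$ times the critical temperature $1/\theta$ of MENTS.*

The same three regimes govern the quality of decisions. Let $\Delta_d(\tau)$ be the expected amount by which the unregularized return of the regularized optimal policy falls short of $M_d$.

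**Corollary 3.** *For $H_\alpha$ and a sufficiently small fixed $\tau>0$, the loss $\Delta_d(\tau)$ is $O(1)$ if $\alpha>2/3$, $\Theta(\log d)$ if $\alpha=2/3$, and $\Theta(d)$ if $\alpha<2/3$.*

**Remarks.** Ranking regularizers by their range can be misleading on deep trees. Every positive multiple of $H_{1/2}$, however small, has linear error, while small multiples of $H_1$ have bounded error. Sparsity is not the dividing line either. The policies for $2/3<\alpha<1$ have full support and polynomial tails, yet their error is bounded.

## 5. Related Work

Error bounds in terms of the range of the regularizer appear in Lee et al. (2018), Geist et al. (2019) and Dam et al. (2021, 2022). Painter et al. (2023) construct trees on which the regularized objective recommends a wrong action. These are worst-case results. Pemantle (2009) studies the search cost of near-optimal paths in random trees, without regularization.

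For Shannon entropy, freezing at $\tau_c=1/\theta$ is due to Derrida and Spohn (1988), with a martingale proof by Buffet et al. (1993). Madaule (2017) describes the frozen phase to constant order. We claim nothing new for that entropy. Bramson and Zeitouni (2009) use a different Lyapunov function to prove tightness for a class of tree recursions.

Several of our tools come from front propagation. The cost $L^{-2}$ of a window of width $L$ goes back to Brunet and Derrida (1997). Lucia et al. (2004) use exponentially weighted energies to decide whether a reaction–diffusion front moves at its linear speed. Our proof of Theorem 3 adapts the barrier method of Hamel et al. (2013) for the logarithmic correction of Bramson (1978).

The closest analogues of our threshold are in Bouin et al. (2020) and Bouin and Henderson (2021), where an inverse-square term changes the logarithmic correction of a Fisher–KPP front. There the extra term is a loss, and the speed does not change. Here it is a gain that depends on random sibling values, and the main issue is whether it increases the speed.

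## 6. Conclusion

We characterized the symmetric continuous convex regularizers whose low-temperature error does not grow linearly on the synthetic tree: they are those with profile $O(p^{2/3})$. For the Tsallis family, we obtained bounded, logarithmic and linear regimes, with sharp constants in the last two.

Our results concern the value that regularized search estimates, and not the number of simulations needed to reach it. They do not cover relative entropy with a changing reference policy. The exact critical temperature of TENTS remains open, as does the boundedness of its error all the way up to that temperature.

## A. Proofs

First, we bound the error rate from above by an energy estimate (Lemmas 1 and 2). Second, we bound it from below by propagating a lower bound on the tail of $V_d$ (Lemmas 3 and 4). Together these give Theorems 1 and 2. Third, we construct time-dependent barriers (Lemma 5) and prove Theorem 3. The corollaries come last.

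We write $F=F_\tau$ and $W=W_\tau$. The variables $X_1,\dots,X_k$ are independent copies of $X=\xi+V_d$, so that $V_{d+1}=F(X_1,\dots,X_k)$.

Let $\zeta$ have density $ke^{\theta z}$ on $[-v,1-v]$. By the definition of $\theta$, this is a probability density with mean $0$ and variance $\sigma^2$. For any function $g$ and reals $x,\rho$, setting $x'=x-(\xi-v)-\rho$ gives
$$k\,\mathbb E\big[e^{-\theta x'}g(x')\big]=e^{-\theta x}e^{\theta\rho}\,\mathbb E g(x-\zeta-\rho).\tag{2}$$
Since $F\ge\max$ and the rewards are nonnegative, the root value is at least the value of every descendant. Hence
$$\mathbb P(V_d\le z)\le\mathbb P(V_{d-j}\le z)^{k^j},\qquad 0\le j\le d.\tag{3}$$

**Proof of Proposition 1.** By concavity and symmetry, equalizing the last $k-1$ coordinates of $\pi$ does not decrease $H$. This gives the formula for $W$, and the listed properties follow from it. The comparison holds because $F$ is symmetric, monotone, and commutes with adding constants.

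The value $V_d$ is the maximum, over policies, of the expected return plus $\tau$ times the expected total entropy along the path. It is therefore convex and nondecreasing in $\tau$. In a tree of depth $d+m$, the root value is a convex function of the node values at depth $d$, and commutes with adding a constant to them. Jensen's inequality gives $\mathbb EV_{d+m}\ge\mathbb EV_d+\mathbb EV_m$. Fekete's lemma and (1) complete the proof. ∎

**Lemma 1.** *For all real $\omega$, $(1+\sigma^2\omega^2)\,|\mathbb Ee^{i\omega\zeta}|^2\le1$.*

**Proof.** Direct computation gives
$$|\mathbb Ee^{i\omega\zeta}|^2=\frac{1+\sin^2(\omega/2)/\sinh^2(\theta/2)}{1+\omega^2/\theta^2},\qquad\sigma^2=\frac1{\theta^2}-\frac1{4\sinh^2(\theta/2)}.$$
The claim is thus equivalent to $(1+\sigma^2\omega^2)\sin^2(\omega/2)\le\omega^2/4$. The elementary inequality $y^{-2}-(\sinh y)^{-2}\le1/3$ gives $\sigma^2\le1/12$. The elementary inequality $(1+y^2/3)\sin^2y\le y^2$, at $y=\omega/2$, then gives the claim. ∎

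Put $w=(e^{2\theta W}-1)/(2\theta)$ and $\ell=4k\theta\sigma^2$.

**Lemma 2.** *Let $U$ be continuous and bounded below on $(0,\infty)$, nonnegative on $(0,\ell)$, and such that*
$$\int_0^\infty Ug^2\le D\int_0^\infty g'^2\qquad\text{for all }g\in H^1_0(0,\infty).\tag{4}$$
*Suppose that $w(0)\le1/(4k\theta)$, that $\lambda\ge0$, and that $w(x)\le\lambda+U(x+\ell)$ for all $x\ge0$. Then $b(\tau)\le\lambda$.*

**Proof.** Norms are in $L^2(\mathbb R)$. Let $\varphi_d(u)=e^{\theta u}\mathbb P(V_d>u)$. For an independent copy $V_d'$ of $V_d$,
$$\|\varphi_d\|^2=\frac1{2\theta}\,\mathbb Ee^{2\theta\min(V_d,V_d')}.$$
We show that this energy grows by a factor of at most $e^{2\theta(v+\lambda)}$ per level. Let $G(u)=\mathbb P(X>u)$ and $f(u)=e^{\theta u}G(u)$. The variable $X$ is bounded and has a bounded density, so $f\in H^1(\mathbb R)$.

*Adding the reward.* We have $kf(u)=e^{\theta v}\,\mathbb E\varphi_d(u-v-\zeta)$. By Plancherel's theorem and Lemma 1,
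$$k^2\big(\|f\|^2+\sigma^2\|f'\|^2\big)\le e^{2\theta v}\|\varphi_d\|^2.\tag{5}$$

*Applying the backup.* Write $V_{d+1}=Y+B$, where $Y=\max_iX_i$. Let $G_Y(u)=\mathbb P(Y>u)$ and $Z=\max_{i\ge2}X_i$. For an independent copy $(Y',B')$, bound $\min(Y+B,Y'+B')$ by $Y+B$ when $Y<Y'$, and by $Y'+B'$ otherwise. This gives
$$\|\varphi_{d+1}\|^2\le\underbrace{\int e^{2\theta u}G_Y(u)^2\,du}_{I}+\underbrace{\frac1\theta\,\mathbb E\big[e^{2\theta Y}G_Y(Y)(e^{2\theta B}-1)\big]}_{J}.$$

Since $G_Y=1-(1-G)^k\le kG(1-G/2)$, we have $I\le k^2\big(\|f\|^2-\frac12\int Gf^2\big)$. Integration by parts gives
$$\mathbb Ef(Z)^2\le(k-1)\int e^{2\theta u}G^2(-G')\,du=(k-1)\frac{2\theta}3\int Gf^2\le k\theta\int Gf^2.$$
Therefore
$$I\le k^2\Big(\|f\|^2-\frac{\mathbb Ef(Z)^2}{2k\theta}\Big).\tag{6}$$

On $\{X_1>Z\}$ we have $B\le W(X_1-Z)$. Using symmetry, $G_Y\le kG$, integration by parts and $w'\le0$, we get
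$$\begin{aligned}J&\le k^2\,\mathbb E\int_Z^\infty e^{2\theta u}w(u-Z)\,(-G^2)'(u)\,du\\&\le k^2\,\mathbb E\Big[w(0)f(Z)^2+2\theta\int_0^\infty w(x)f(Z+x)^2dx\Big].\end{aligned}\tag{7}$$

For fixed $Z$, apply (4) to the function equal to $f(Z)x/\ell$ on $[0,\ell]$ and to $f(Z+x-\ell)$ for $x\ge\ell$. Since $U\ge0$ on $(0,\ell)$,
$$2\theta\int_0^\infty w(x)f(Z+x)^2dx\le2\theta\lambda\|f\|^2+\sigma^2\|f'\|^2+\frac{f(Z)^2}{4k\theta}.\tag{8}$$

When (6), (7) and (8) are combined, the total coefficient of $\mathbb Ef(Z)^2$ is nonpositive. By (5),
$$\|\varphi_{d+1}\|^2\le k^2\big((1+2\theta\lambda)\|f\|^2+\sigma^2\|f'\|^2\big)\le e^{2\theta(v+\lambda)}\|\varphi_d\|^2.$$
Finally, $\|\varphi_0\|^2=1/(2\theta)$, and $\|\varphi_d\|^2\ge e^{2\theta u}\mathbb P(V_d>u)^2/(2\theta)$ for every $u$. Thus $\mathbb P(V_d>(v+\lambda)d+y)\le e^{-\theta y}$, and $\mathbb EV_d\le(v+\lambda)d+1/\theta$. ∎

**Lemma 3.** *Let $z\le\min(u,u-\beta)$ and $\beta\le W(u-z)$. For every real $q\le\mathbb P(X>u-\beta)$,*
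$$\mathbb P(V_{d+1}>u)\ge kq-k^2|q|\big(|q|+\mathbb P(X\le z)\big).$$

**Proof.** We may assume $q\ge0$. We have $F(u-\beta,z,\dots,z)=u-\beta+W(u-\beta-z)\ge u$. For $\beta\ge0$ this uses the monotonicity of $W$, and for $\beta<0$ it uses $W\ge0$. So $V_{d+1}>u$ whenever all the $X_i$ exceed $z$ and one exceeds $u-\beta$. With $r=\mathbb P(X\le z)$, this event has probability at least
$$(1-r)^k-(1-r-q)^k\ge kq(1-r-q)^{k-1}\ge kq\big(1-k(r+q)\big).\qquad∎$$

**Lemma 4.** *Let $U$ be smooth and positive on $(0,\infty)$, and let $0<y_0<y_1$. Let $\lambda>0$ be smaller than the largest Dirichlet eigenvalue of $D\partial_y^2+U$ on $[y_0,y_1]$. There is $L_0$, independent of $H$ and $\tau$, with the following property. If $L\ge L_0$ and $L^2W(Ly)\ge U(y)$ on $[y_0,y_1]$, then $b(\tau)\ge\lambda/L^2$.*

**Proof.** Let $\lambda_1>\lambda$ be that eigenvalue. Let $\chi_1$ be its positive eigenfunction, continued past the endpoints as a solution of the differential equation. Its zeros at $y_0$ and $y_1$ are simple. For small $a>0$, the function $\chi=\chi_1+a\chi_1^2$ satisfies
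$$D\chi''+(U-\lambda)\chi\ge2aD\chi_1'^2+(\lambda_1-\lambda-Ca)\chi_1\ge c>0\quad\text{on }[y_0,y_1].\tag{9}$$
It is positive inside the interval and negative just outside it.

Put $m=y_1-y_0$ and $c_d=(v+\lambda/L^2)d-mL$. Let $g(x)=L^{-3}e^{-\theta x}\chi(y_0+x/L)$ on $[0,mL]$, and $g=0$ elsewhere. For large $L$, we prove by induction that
$$\mathbb P(V_d>c_d+x)\ge g(x)\quad\text{for all }x.\tag{10}$$
This holds at $d=0$, since $g\le1$. Assume that it holds up to depth $d$.

Let $j=\lceil6\log_kL\rceil$ and $z=c_d-2j$. If $d\ge j$, then $z\le c_{d-j}$. Since $g(1)\ge L^{-5}$, (3) gives
$$\mathbb P(X\le z)\le(1-L^{-5})^{L^6}\le e^{-L}.$$
If $d<j$, then $z<0$ and this probability is zero.

Fix $x\in[0,mL]$, and put $y=y_0+x/L$, $u=c_{d+1}+x$ and $\beta=U(y)/L^2$. For large $L$ we have $\beta\le u-z\le Ly$, so $\beta\le W(u-z)$. Let $\rho=\beta-\lambda/L^2$ and $x'=x-(\xi-v)-\rho$. By (10) and the sign of $\chi$ just outside the interval,
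$$\mathbb P(X>u-\beta)\ge q:=L^{-3}\,\mathbb E\big[e^{-\theta x'}\chi(y_0+x'/L)\big].$$
By (2) and Taylor's formula, uniformly in $x$,
$$kq=L^{-3}e^{-\theta x}\Big[\chi(y)+\frac\theta{L^2}\big(D\chi''+(U-\lambda)\chi\big)(y)+O(L^{-3})\Big].$$
The correction term in Lemma 3 is $O(L^{-6}e^{-\theta x})$. By (9), the term of order $L^{-2}$ in the bracket absorbs both errors. This proves (10) at depth $d+1$.

By (3), (10) and $V_d\ge0$, we have $\mathbb EV_{d+i}\ge\big(1-(1-L^{-5})^{k^i}\big)c_d$ for all $i$ and all large $d$. Divide by $d$, let $d\to\infty$, and then let $i\to\infty$. ∎

**Proof of Theorem 1.** Minimizing $px+a/x^2$ over $x$ gives, for $a>0$,
$$\sup_{x>0}\{W(x)-a/x^2\}=\max_{p\in[0,1]}\{\tau h(p)-3(a/4)^{1/3}p^{2/3}\}.\tag{11}$$

*Upper bound.* By Hardy's inequality, $U(x)=D/(4x^2)$ satisfies (4). Choose $\eta_0$ so small that $w\le2W$ and $w(0)\le\min\{1/(4k\theta),D/(16\ell^2)\}$. Let $\lambda$ be twice the quantity (11) with $a=D/32$.

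For $x\le\ell$, we have $w(x)\le w(0)\le U(x+\ell)$. For $x\ge\ell$, we have $w(x)\le\lambda+D/(16x^2)\le\lambda+U(x+\ell)$. Lemma 2 gives $b(\tau)\le\lambda$. The bound follows because $3\cdot128^{-1/3}\ge1/2$.

*Lower bound.* Use Lemma 4 on $[4-\pi,4]$, with $U\equiv4D$ and $\lambda=2D$. The largest eigenvalue is $3D$. Suppose that $W(x)>64D/x^2$ for some $x$, and put $L=(4D/W(x))^{1/2}$. Then $4L<x$, so $L^2W(Ly)\ge4D$ for $y\le4$. Also $L\ge(4D/\eta_0)^{1/2}\ge L_0$ if $\eta_0$ is small.

Hence $b(\tau)\ge2D/L^2=W(x)/2$ for every such $x$. Since $b\ge0$, it follows that $b(\tau)$ is at least half of (11) with $a=64D$. The bound follows because $3\cdot16^{1/3}\le8$. ∎

**Proof of Theorem 2.** A maximizer in the formula for $W_1(u)$ satisfies $p\le\bar h/u$. For large $u$, we can therefore compare $h$ with $(1\pm o(1))Ap^\alpha$ and maximize explicitly. By scaling, as $\tau\to0$,
$$W(x)=(1+o(1))\,\kappa x^{-\nu}\quad\text{uniformly in }x\ge1.\tag{12}$$
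The same holds for $w$. Define $\lambda(\kappa)=\mu_\nu D(\kappa/D)^{2/(2-\nu)}$. By dilation, $\kappa x^{-\nu}-\lambda(\kappa)$ satisfies (4) for every $\kappa>0$.

*Upper bound.* Fix $\epsilon\in(0,1)$, and put $\kappa'=\kappa(1+\epsilon)/(1-\epsilon)$ and
$$U(x)=(1-\epsilon)\big(\kappa'x^{-\nu}-\lambda(\kappa')\big)+\frac{\epsilon D}{4x^2}.$$
This function satisfies (4), and it is nonnegative on $(0,\ell)$ for small $\tau$. To apply Lemma 2 with $\lambda=(1-\epsilon)\lambda(\kappa')$, we need
$$w(x)\le(1+\epsilon)\kappa(x+\ell)^{-\nu}+\frac{\epsilon D}{4(x+\ell)^2}.$$
Choose $R\ge1$ with $(1+\ell/R)^\nu\le1+\epsilon/2$. For small $\tau$, the inequality holds for $x\ge R$ by (12), and for $x\le R$ because $w(0)\to0$. Letting $\epsilon\to0$ gives $\limsup_{\tau\to0} b(\tau)/\lambda(\kappa)\le1$.

*Lower bound.* Fix $0<\mu<\mu_\nu$. By Hardy's inequality, the form defining $\mu_\nu$ is continuous on $H^1_0$, where compactly supported functions are dense. So there are $\epsilon\in(0,1)$ and $0<y_0<y_1$ such that, with $U(y)=(1-\epsilon)Dy^{-\nu}$, the largest Dirichlet eigenvalue of $D\partial_y^2+U$ on $[y_0,y_1]$ exceeds $D\mu$.

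Take $L=(D/\kappa)^{1/(2-\nu)}$, which tends to infinity as $\tau\to0$. By (12), $L^2W(Ly)\to Dy^{-\nu}$ uniformly on $[y_0,y_1]$. Lemma 4 gives $b(\tau)\ge D\mu/L^2=(\mu/\mu_\nu)\lambda(\kappa)$ for small $\tau$. Let $\mu\uparrow\mu_\nu$. ∎

We now construct the barriers. Fix $\epsilon\in(0,1/4]$ and let $\delta=\epsilon/4$. For $s\in[0.9,1]$, put $\kappa=Ds(1-s)$ and $\gamma=s+1/2$. For $R\ge1$, $t\ge1$ and $x>0$, define
$$g_a=x^ae^{-x^2/(2\sigma^2t)},\qquad\psi=t^{-2}e^{-x/\sqrt t},\qquad P=Rg_{s-\epsilon}-t^{-\delta}g_s,\qquad f_\pm=g_s\pm(P+\psi).$$
For $x>3$, let $\Phi=\Phi_1+\Phi_2$, where $\Phi_1(t,x)$ and $\Phi_2(t,x)$ are the maxima of $(2g_s+Rg_{s-\epsilon})(t,y)$ and of $\psi(t,y)$ over $|y-x|\le3$. Then $|f_\pm(t,y)|\le\Phi(t,x)$ for these $y$. Given $\eta>0$, put
$$\beta_\pm=\kappa x^{-2}\pm\eta x^{-2-\epsilon},\qquad\rho_\pm=\beta_\pm+\frac\gamma\theta\log(1+1/t),$$
$$\mathcal D_\pm f(t,x)=f(t+1,x)-e^{\theta\rho_\pm}\,\mathbb Ef(t,x-\zeta-\rho_\pm).$$

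**Lemma 5.** *There are $\eta\in(0,1)$ and $x_0\ge6$, depending only on $k$ and $\epsilon$, and for each $R\ge1$ a number $t_0=t_0(k,\epsilon,R)$, such that for all $x\ge x_0$ and $t\ge t_0$ we have $|\beta_\pm|,|\rho_\pm|\le1$ and*
$$\pm\mathcal D_\pm f_\pm\ge x^{-3}\Phi.$$

**Proof.** The bounds on $\beta_\pm$ and $\rho_\pm$ hold for large $x_0$ and $t_0$. Write $\mathcal D$ for either operator. It suffices to show that
$$\big(\mathcal DP-|\mathcal Dg_s|-x^{-3}\Phi_1\big)+\big(\mathcal D\psi-x^{-3}\Phi_2\big)\ge0.$$
Call the two brackets $T_1$ and $T_2$. Constants below depend only on $k$ and $\epsilon$.

*The term $T_1$ for $x\le t^{3/5}$.* Let $\mathcal L=\partial_t-\frac{\sigma^2}2\partial_x^2-\theta\kappa x^{-2}-\gamma/t$. Differentiation gives
$$\mathcal Lg_a=\Big[\frac{\sigma^2\big(a(1-a)-s(1-s)\big)}{2x^2}+\frac{a-s}t\Big]g_a.$$
Thus $\mathcal Lg_s=0$. With $c=\sigma^2\epsilon/8$, we also get
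$$\mathcal LP\ge\big[Rx^{-\epsilon}(2c/x^2-\epsilon/t)+\delta t^{-1-\delta}\big]g_s.$$
If $\epsilon/t>c/x^2$, then $Rx^{-\epsilon}\epsilon/t\le CRt^{-1-\epsilon/2}$. Hence, for large $t_0$,
$$\mathcal LP\ge\big[cRx^{-2-\epsilon}+\tfrac\delta2t^{-1-\delta}\big]g_s.\tag{13}$$

Let $g$ be any of $g_s$, $g_{s-\epsilon}$ and $t^{-\delta}g_s$. Put $m=1/x+x/t$, so that $2t^{-1/2}\le m\le2$. On $[t,t+1]\times[x-3,x+3]$ we have
$$|\partial_x^jg|\le Cm^jg(t,x)\quad(0\le j\le3),\qquad|\partial_t^2g|\le Cm^4g(t,x).$$
Also $\rho_\pm=O(m^2)$. Taylor's formula, with $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\sigma^2$, yields
$$|\mathcal Dg-\mathcal Lg|\le C(m^3+\eta x^{-2-\epsilon})\,g.$$
Since $m^3\le4(x^{-3}+t^{-6/5})$ and $\Phi_1\le CRg_s$,
$$T_1\ge\mathcal LP-CR\big(x^{-3}+t^{-6/5}+\eta x^{-2-\epsilon}\big)g_s.$$
Choose $\eta$ small and $x_0$ large, independently of $R$, and then $t_0$ large. By (13),
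$$T_1\ge\tfrac\delta4t^{-1-\delta}g_s\qquad(x_0\le x\le t^{3/5}).\tag{14}$$

*The term $T_2$.* For $t\ge2$, we have $\psi(t+1,x)/\psi(t,x)\ge1+x/(4t^{3/2})-2/t$. Also,
$$e^{\theta\rho_\pm}\,\mathbb E\psi(t,x-\zeta-\rho_\pm)\le\big(1+C(x^{-2}+t^{-1})\big)\psi,\qquad\Phi_2\le C\psi.$$
Therefore $T_2\ge\big[x/(4t^{3/2})-C(x^{-2}+t^{-1})\big]\psi$. It follows that $T_2\ge-Ct^{-2}$ everywhere, and that $T_2\ge\psi/t$ for $x\ge C_1\sqrt t$, with a suitable constant $C_1$.

*Combining the bounds.* Take $t_0$ large, and consider three ranges.

- If $x\le C_1\sqrt t$, then $g_s$ is bounded below by a positive constant. So (14) absorbs $-Ct^{-2}$.
- If $C_1\sqrt t\le x\le t^{3/5}$, both $T_1$ and $T_2$ are nonnegative.
- If $x>t^{3/5}$, then $|T_1|\le CRx\,e^{-x^2/(4\sigma^2t)}$. This is at most $\psi/t$, because $x/\sqrt t>t^{1/10}$. ∎

**Proof of Theorem 3.** We may assume $\alpha'\le3/4$. Put $\epsilon=3\alpha'-2$. Since $h(p)\le Cp^{2/3}$, the maximizers of $h(p)-pu$ and of $Ap^{2/3}-pu$ are $O(u^{-3})$. Hence $W_1(u)=\frac4{27}A^3u^{-2}+O(u^{-2-\epsilon})$ for $u\ge1$. By scaling,
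$$|W(u)-\kappa u^{-2}|\le C\tau^3u^{-2-\epsilon}\qquad(u\ge1,\ \tau\le1).$$
Let $s=\frac12+\frac12\sqrt{1-4\kappa/D}$. For small $\tau$, we have $s\in[0.9,1]$ and $\kappa=Ds(1-s)$.

Take $\eta$ and $x_0$ from Lemma 5. For any fixed $y_*>0$ and all sufficiently small $\tau$,
$$W\big((x-\sqrt x-y_*-1)_+\big)\le\beta_+(x),\qquad W(x+\sqrt x+y_*+1)\ge\beta_-(x)\qquad(x\ge x_0).\tag{15}$$
Indeed, beyond a threshold depending only on $y_*$, both values of $W$ are $\kappa x^{-2}+O(\tau^3x^{-2-\epsilon})$. Below that threshold, it suffices that $W(0)$ and $\kappa$ tend to zero with $\tau$.

All constants chosen below are independent of $\tau$, so we can choose $\tau_0$ last, to ensure (15) and $W(0)\le1$. Put $\eta'=e^{-3\theta}/(2k^2)$. At depth $d$, write $t=t_0+d$ and
$$c_d=c_0+vd-\frac\gamma\theta\log(t/t_0).$$
We take $t_0$ large enough that $0\le c_{d+1}-c_d\le1$. The two bounds use different values of $R$, $t_0$, $c_0$ and $y_*$.

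*Upper bound.* Take $R=1$, $c_0=0$ and $K=e^{\theta x_0}$. We prove by induction that
$$\mathbb P(V_d>c_d+x)\le Ke^{-\theta x}f_+(t,x)\qquad(x\ge x_0-3).\tag{16}$$
This holds at $d=0$, since $f_+>0$. It holds at every depth for $x\in[x_0-3,x_0]$, because there $f_+\ge g_{s-\epsilon}\ge1$ when $t_0$ is large.

Assume (16) at depth $d$, and fix $x\ge x_0$. Put $u=c_{d+1}+x$ and $z=c_d+y_*+\sqrt x$. Since $f_+(t,y)\le3y$ for $y\ge1$, a large constant $y_*$ ensures that $\mathbb P(X>z)\le\eta'x^{-3}$.

If $V_{d+1}>u$, the largest $X_i$ exceeds $u-1$. If, in addition, the others are at most $z$, then Proposition 1 and (15) show that the largest exceeds $u-\beta_+$. Thus, by (2), (16) and Lemma 5,
$$\begin{aligned}\mathbb P(V_{d+1}>u)&\le k\,\mathbb P(X>u-\beta_+)+k^2\,\mathbb P(X>z)\,\mathbb P(X>u-1)\\&\le Ke^{-\theta x}\big[e^{\theta\rho_+}\mathbb Ef_+(t,x-\zeta-\rho_+)+x^{-3}\Phi\big]\\&\le Ke^{-\theta x}f_+(t+1,x).\end{aligned}$$
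This proves (16). Integrating the tail gives $\mathbb EV_d\le c_d+O(1)$.

*Lower bound.* Take $R=2x_0^\epsilon$, so that $f_-\le0$ for $0<x\le x_0$. Choose the following constants in order.

1. Since $\Phi\le(R+3)(x+3)$, there is $\vartheta>0$ with $\vartheta e^{3\theta}e^{-\theta x}\Phi\le\eta'x^{-3}$ for all $x\ge x_0$.
2. For a large $x_1$, and then a large $t_0$, we have $f_-(t,x_1)\ge1$ for all $t\ge t_0$.
3. Since $\psi$ decays more slowly than $g_s$, there is $x_2>0$ with $f_-(t_0,x)\le0$ for $x\ge x_2$.

Put $c_0=-x_2$. We prove by induction that
$$\mathbb P(V_d>c_d+x)\ge\vartheta e^{-\theta x}f_-(t,x)\qquad(x>0).\tag{17}$$
At $d=0$, the left side is $1$ for $x<x_2$, and the right side is nonpositive for $x\ge x_2$. At every depth, the claim is trivial for $x\le x_0$.

Assume (17) up to depth $d$, and put $p_0=\vartheta e^{-\theta x_1}$. By (3) and (17) at $x=x_1$,
$$\mathbb P(V_d\le c_d-j)\le\exp(-p_0k^j)\qquad(j=1,2,\dots).\tag{18}$$
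For $j>d$, this holds because $c_d-j<0$.

Fix $x\ge x_0$, and put $u=c_{d+1}+x$ and $z=c_d-y_*-\sqrt x$. By (18), a large constant $y_*$ ensures that $\mathbb P(X\le z)\le\eta'x^{-3}$. By (15), $\beta_-\le W(u-z)$. With $x'=x-(\xi-v)-\rho_-$, (17) gives
$$\mathbb P(X>u-\beta_-)\ge q:=\vartheta\,\mathbb E\big[e^{-\theta x'}f_-(t,x')\big],\qquad|q|\le\vartheta e^{3\theta}e^{-\theta x}\Phi\le\eta'x^{-3}.$$
By Lemma 3, (2) and Lemma 5,
$$\mathbb P(V_{d+1}>u)\ge\vartheta e^{-\theta x}\big[e^{\theta\rho_-}\mathbb Ef_-(t,x-\zeta-\rho_-)-x^{-3}\Phi\big]\ge\vartheta e^{-\theta x}f_-(t+1,x).$$
This proves (17). Hence (18) holds at every depth, and $\mathbb EV_d\ge c_d-O(1)$.

The two bounds give $\mathbb EV_d=vd-\frac\gamma\theta\log d+O(1)$, where $\gamma=1+\frac12\sqrt{1-4\kappa/D}$. Subtracting (1) proves the formula. If $A=0$, then $\mathcal E_d(\tau_0)$ is bounded in $d$, and convexity gives $\mathcal E_d(\tau)\le(\tau/\tau_0)\,\mathcal E_d(\tau_0)$. ∎

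**Proof of Corollary 1.** We have $\bar h\le\|h\|$. The upper bound of Theorem 1 therefore gives $b(\tau)=0$ for $\tau\le\min\{\eta_0,D^{1/3}/2\}/\|h\|$.

Conversely, the uniform policy gives $b(\tau)\ge\frac12+\tau\bar h-v$, so $\tau_c\bar h\le1/2$. If $\tau_c>0$, then $\tau=\eta_0\tau_c$ satisfies $b(\tau)=0$ and $\tau\bar h\le\eta_0$. The lower bound of Theorem 1 then forces $\eta_0\tau_c\|h\|\le8D^{1/3}$. The last claim follows from $\mathbb EV_d\le vd$ and (1). ∎

**Proof of Corollary 2.** For $H_1$ at temperature $1/\theta$, we have $V_d=\theta^{-1}\log\sum e^{\theta S}$, where the sum is over the returns $S$ of all leaves. Jensen's inequality gives $\mathbb EV_d\le vd$.

It remains to use the known inequality $H_1\ge(4\log2)H_2$ (Harremoës and Topsøe, 2001). To check it, merge two atoms of masses $a$ and $a'$. This lowers $H_2$ by $aa'$. It lowers $H_1$ by at least $(4\log2)\,aa'/(a+a')$, because the binary entropy is at least $(4\log2)\,p(1-p)$. Repeating until one atom remains gives the inequality. Hence TENTS at temperature $(4\log2)/\theta$ has $\mathbb EV_d\le vd$. ∎

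**Proof of Corollary 3.** Let $S_d$ be the expected total entropy collected by the policy that is optimal at temperature $\tau$. Then $\mathcal E_d(\tau')\ge\tau'S_d-\Delta_d(\tau)$ for every $\tau'$, with equality at $\tau'=\tau$. Taking $\tau'=\tau/2$ and $\tau'=2\tau$ gives
$$\mathcal E_d(\tau)-2\mathcal E_d(\tau/2)\le\Delta_d(\tau)\le\mathcal E_d(2\tau)-2\mathcal E_d(\tau).$$
The upper bounds follow from Table 1. For $\alpha=2/3$, halving $\tau$ divides the coefficient of $\log d$ by at least $8$. For $\alpha<2/3$, Theorem 2 gives $b(\tau)/b(\tau/2)\to2^{2/(2-3\alpha)}>2$ as $\tau\to0$. In both cases the left side has the claimed order. ∎
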